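\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\kk}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Osft}{\tilde{\mathcal{O}}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Mul}{\mathsf{M}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\rem}{rem}

\title{Normal forms after precomputation:\\
quasi-linear division of dense bivariate polynomials\\
and the optimal exponent in more variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

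\begin{document}
\maketitle

\begin{abstract}
We study the division of a dense polynomial by a fixed ideal, when a polynomial-time precomputation on the ideal is allowed. Let $I$ be any ideal in $d$ variables over any field, and fix a monomial order refining a weighted degree with positive weights. We show that, on the $N$-dimensional space of polynomials of bounded weighted degree, the normal form modulo $I$ costs $\Osft(N)$ operations if $d=2$, and $\Oc(N^{2-2/d})$ operations for each fixed $d\ge3$. No genericity is assumed. For linear straight-line programs, the second bound is optimal in the worst case, up to a constant over an infinite field and up to a factor $\log N$ over a finite field.

The upper bounds extend to finite-dimensional quotients of free modules of fixed rank, with any monomial basis closed under division. There $N$ is the size of a box containing the basis and the dividend. The main tool is a way of expressing many generators through a few others, with a common denominator of small degree.
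\end{abstract}

\section{Introduction}
Division with remainder underlies arithmetic in quotient algebras, interpolation, and the solution of many structured linear systems. In these applications the divisor is often fixed, while the dividend changes many times. It is then natural to prepare the divisor once, and to ask for the cost of each further division.

In one variable, a division of size $N$ takes $\Osft(N)$ operations, where $\Osft$ hides a power of $\log N$ \cite{GG}. Khalil, Mourrain and Schatzman \cite{KMS1,KMS2} showed that solving a Toeplitz system is such a division, the divisor being a module of syzygies. For Toeplitz-block-Toeplitz matrices they obtained a module of bivariate syzygies. Two steps were left in \cite{KMS1} without a superfast algorithm: computing generators of this module, and reducing by them. Our subject is the second step, for general ideals and modules.

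The obstacle in $d\ge2$ variables is the size of the divisor. A polynomial of degree $\nu$ has $N=\Theta(\nu^d)$ coefficients, but a reduced Gr\"obner basis in degree $\le\nu$ may have $\Theta(\nu^{d-1})$ elements with $\Theta(\nu^d)$ terms each. The relaxed division of van der Hoeven \cite{H} is softly linear in the size of the identity $f=\sum q_ig_i+r$. In this situation it costs about $N^{2-1/d}$ operations, that is, $N^{3/2}$ in two variables. A faster method cannot afford to read the basis.

Faster methods are known for special bivariate ideals. Van der Hoeven and Larrieu \cite{HLa1} obtained quasi-linear reduction after precomputation for the so-called vanilla Gr\"obner bases. These have a generic staircase and satisfy a further regularity condition. Ideals generated by two polynomials are treated, under genericity or regularity assumptions, in \cite{HLa2,Vi}. The algorithm of Schost and St-Pierre \cite{SS} accepts arbitrary zero-dimensional lexicographic bases, at a cost which grows with the number of their elements. For evaluation and interpolation with precomputation, see \cite{NRS,HLe1} in the case of generic points, and \cite{HLe2} for evaluation at arbitrary points. As far as we know, no exponent below $2-1/d$ has been published for normal forms modulo arbitrary ideals, even for $d=2$.

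In this paper we determine the exponent. For every ideal, and every order refining a weighted degree with positive weights, the normal form on the $N$-dimensional space of polynomials of weighted degree $\le\nu$ costs, after precomputation,
\[
\Osft(N)\quad\text{if } d=2,\qquad\qquad \Oc(N^{2-2/d})\quad\text{if } d\ge3
\]
(Corollary \ref{cor:nf2} and Theorem \ref{thm:multi}). The field is arbitrary. The ideal may have positive dimension, any staircase and any singularities. For $d\ge3$ and the usual degree, we prove a matching lower bound for linear programs over infinite fields, and the same bound up to a factor $\log N$ over finite fields (Theorem \ref{thm:lower}). In this model, division by all ideals is therefore quasi-linear exactly when $d\le2$.

The construction also applies to modules, and to monomial bases which come from no monomial order. In this way we obtain quasi-linear interpolation after precomputation on every planar set of nodes which is unisolvent for a rectangle or a triangle of monomials. The precomputation is deterministic and polynomial, but we do not claim that it is superfast.

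The algorithm has two phases, and this plan is due to \cite{HLa1}. The quotients are first obtained from truncated generators. The remainder is then recovered by rewriting many generators in terms of fewer and fewer. Two ingredients remove the restrictions of \cite{HLa1}. The first is a dyadic decomposition adapted to an arbitrary staircase. The second addresses the fact that, for a general ideal, the rewriting is impossible with polynomial coefficients. We show that it is always possible with \emph{one common denominator of small degree} (Lemma \ref{lem:den}), by the maximal-rank argument of Flanders \cite{Fl}. The lower bound applies a standard dimension argument \cite{BCS} to ideals introduced by Iarrobino \cite{Ia}.

Section \ref{sec:div} describes the division in any number of variables. Section \ref{sec:bi} treats the bivariate case and its applications. Section \ref{sec:multi} treats three or more variables.

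Let $\kk$ be a field and $R=\kk[x_1,\dots,x_d]$, with $d\ge2$ fixed. Implied constants depend only on $d$, and logarithms are in base $2$. The canonical basis of $R^s$ is $\sigma_1,\dots,\sigma_s$, and its \emph{monomials} are the $x^\alpha\sigma_i$. A set of monomials is \emph{lower} if it contains $m$ whenever it contains some $x^\gamma m$. We write $\spn X$ for the $\kk$-span of a set $X$ of monomials, and we identify $\gamma\in\NN^d$ with $x^\gamma$. For $\Gamma\subset\NN^d$ we put $X+\Gamma=\{x^\gamma m:\gamma\in\Gamma,\ m\in X\}$. This set is lower if $X$ and $\Gamma$ are.

A \emph{linear program} of length $L$ is a straight-line program with $L$ instructions $z\leftarrow az'+bz''$. Here $a,b\in\kk$ are constants, and $z',z''$ are inputs or earlier results. The length bounds both the running time and the number of stored constants, up to a constant factor. Put $\Mul(u)=u\log(2u)\log\log(16u)$. Multiplication by a fixed polynomial, with both factors supported in a box of $u$ monomials, has a linear program of length $\Oc(\Mul(u))$. This follows from Kronecker substitution and the bilinear algorithm of \cite{CK}. In precomputations we count arithmetic operations and zero tests in $\kk$, and we assume that distinct elements of $\kk$ can be listed.

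\section{Euclidean division by a module}\label{sec:div}
We first fix a setting which covers both Gr\"obner bases and border bases.

\begin{definition}\label{def:scheme}
A \emph{division scheme} consists of a submodule $\Mc\subset R^s$ and two lower sets of monomials $B\subset\Omega$, with $B$ finite, such that:
\begin{enumerate}
\item[(i)] $\spn\Omega=\spn B\oplus(\Mc\cap\spn\Omega)$. We denote by $\rem$ the projection of $\spn\Omega$ onto $\spn B$.
\item[(ii)] If $m$ is a monomial and $x^\gamma m\in\Omega$, then $x^\gamma\rem(m)\in\spn\Omega$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:border}
Let $B$ be a finite lower set which is a basis of $R^s/\Mc$, and let $\Omega$ be the set of all monomials. This is a division scheme. It includes the Gr\"obner staircase of a zero-dimensional ideal for any monomial order, and also bases attached to no order, as in \cite{Mo}.
\end{example}

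\begin{example}\label{ex:gb}
Let $s=1$ and let $\Mc=I$ be any ideal. Give $x_i$ a weight $w_i>0$, and fix a monomial order refining the weighted degree. For $\nu\ge0$, let $\Omega$ be the set of monomials of weighted degree $\le\nu$. Let $B$ consist of those which are not leading monomials of elements of $I$. Taking a normal form does not increase the weighted degree. Hence (i) and (ii) hold, and $\rem$ is the normal form.
\end{example}

Given positive integers $n_1,\dots,n_d$ and a real number $t>0$, put
\[
N=n_1\cdots n_d,\qquad
\Lambda(t)=\{\gamma\in\NN^d:\gamma_i<tn_i\text{ for all }i\},\qquad
\Pi=\{\sigma_1,\dots,\sigma_s\}+\Lambda(1).
\]
Note that $\Lambda(t)+\Lambda(t')\subset\Lambda(t+t')$, and that $|\Lambda(kt)|\le k^d|\Lambda(t)|$ for every integer $k\ge1$.

\begin{problem}\label{pb:div}
Given a division scheme with $B\subset\Pi$, construct a short linear program which computes $\rem(f)$ for all $f\in\spn{\Omega\cap\Pi}$.
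\end{problem}

The data of the problem are the vectors $\rem(m)$ for $m=x^\alpha\sigma_k\in\Omega$ with $\alpha_i<4n_i$ for all $i$. They are obtained in polynomial time from the multiplication matrices in Example \ref{ex:border}, and from a Gr\"obner basis in Example \ref{ex:gb}.

In Example \ref{ex:gb} we take $n_i=\lfloor\nu/w_i\rfloor+1$. Then $\Omega\subset\Pi$, and $\Omega$ contains every $x^\alpha$ with $\alpha_i\le\nu/(dw_i)$ for all $i$. Therefore
\begin{equation}\label{eq:dense}
|\Omega|\le N\le d^d\,|\Omega|.
\end{equation}

In the rest of this section the $n_i$ are powers of two. Rounding them up multiplies $N$ by less than $2^d$. After rounding, we use only the data with $\alpha_i<2n_i$.

\subsection{The boundary of the staircase}
Let $2^J=\max_i n_i$. For $0\le j\le J$, put
\[
\Lambda_j=\Lambda(2^{-j}),\qquad \lambda_j=|\Lambda_j|,\qquad
r_j=3d\,4^{d-1}\,\frac{sN2^{-j}}{\lambda_j}.
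\]
The box $\Lambda_j$ has sides $\kappa_{j,i}=\max(1,n_i2^{-j})$, so $\Lambda_J=\{0\}$. We have
\begin{equation}\label{eq:sizes}
\max(1,N2^{-jd})\le\lambda_j\le N2^{-j},\qquad r_j\ge s,\qquad r_{j+1}\le2^{d-1}r_j .
\end{equation}

\begin{lemma}\label{lem:layer}
Let $\Delta_j=\bigl(B+\Lambda(3\cdot2^{-j})\bigr)\setminus B$. Then
\[
\dim\bigl(\Mc\cap\spn{B\cup\Delta_j}\bigr)\le|\Delta_j|\le r_j\lambda_j .
\]
\end{lemma}

\begin{proof}
Put $t=3\cdot2^{-j}\le3$. We pass from $B$ to $B+\Lambda(t)$ by adding the $d$ edges of the box $\Lambda(t)$, one after the other. All the intermediate sets are lower. At step $i$, the current set meets at most $s\prod_{l\ne i}(1+t)n_l$ lines of direction $i$. It meets each of them in an initial segment, which gains $\lceil tn_i\rceil-1\le tn_i$ monomials. Summing over $i$ gives
\[
|\Delta_j|\le d\,t(1+t)^{d-1}sN\le r_j\lambda_j.
\]
By (i), $\Mc\cap\spn B=0$. Hence an element of $\Mc\cap\spn{B\cup\Delta_j}$ is determined by its coefficients on $\Delta_j$.
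\end{proof}

\subsection{Generators and reduction}
A \emph{corner of level $j$} is a monomial $m=x^\alpha\sigma_k$ such that $\kappa_{j,i}$ divides $\alpha_i$ for all $i$. Its \emph{cell} is $m+\Lambda_j$. The cells of level $j$ partition the monomials of $R^s$. Since $B$ is lower, a cell whose corner is outside $B$ does not meet $B$.

Put $X_0=\Pi$, and $X_j=B+\Lambda_{j-1}$ for $1\le j\le J+1$. In particular $X_{J+1}=B$. For $0\le j\le J$ we define two sets of corners of level $j$:
\begin{itemize}
\item the set $A_j$ of \emph{active} corners, those lying in $(\Omega\cap X_j)\setminus B$;
\item the set $C_j$ of \emph{boundary} corners, those $m\in B$ for which $m+\Lambda_j+\Lambda_j\not\subset B$.
\end{itemize}
To an active corner $m$ we attach the generator
\[
g_m=m-\rem(m)\in\Mc .
\]

\begin{lemma}\label{lem:count}
We have $|A_j|\le r_j$ and $|C_j|\le r_j$.
\end{lemma}

\begin{proof}
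The set $A_0$ is contained in $\{\sigma_1,\dots,\sigma_s\}$, and $s\le r_0$. For $j\ge1$, the cell of an active corner lies in $(B+\Lambda_{j-1}+\Lambda_j)\setminus B\subset\Delta_j$. These cells are disjoint and have $\lambda_j$ elements each, so Lemma \ref{lem:layer} gives $|A_j|\le r_j$.

Let $\tau=(2\kappa_{j,1}-2,\dots,2\kappa_{j,d}-2)$ be the largest element of $\Lambda_j+\Lambda_j$. If $m\in C_j$, then $x^\tau m\notin B$. So the translated cell $x^\tau m+\Lambda_j$ does not meet $B$, and it lies in $B+\Lambda_j+\Lambda_j+\Lambda_j$. These translated cells are disjoint subsets of $\Delta_j$, and we conclude in the same way.
\end{proof}

Let $f_0=f\in\spn{\Omega\cap\Pi}$. For $j=0,\dots,J$ and $m\in A_j$, write the part of $f_j$ supported in the cell of $m$ as $q_{j,m}\,m$, with $q_{j,m}\in\spn{\Lambda_j}$. Then define
\begin{equation}\label{eq:step}
f_{j+1}=f_j-\sum_{m\in A_j}q_{j,m}\,g_m .
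\end{equation}

\begin{proposition}\label{prop:red}
We have $f_j\in\spn{\Omega\cap X_j}$ for $0\le j\le J+1$. Consequently
\begin{equation}\label{eq:G}
\rem(f)=f-G,\qquad\text{where}\quad G=\sum_{j=0}^J\sum_{m\in A_j}q_{j,m}\,g_m .
\end{equation}
\end{proposition}

\begin{proof}
The claim holds for $j=0$. Assume it for some $j\le J$. The set $\Omega\cap X_j$ is lower, so it contains the corner $m$ of every cell of level $j$ which meets the support of $f_j$. Thus either $m\in B$ or $m\in A_j$.

If $m\in B$, the part of $f_j$ in the cell already lies in $\spn{\Omega\cap(B+\Lambda_j)}$. If $m\in A_j$, step \eqref{eq:step} replaces $q_{j,m}m$ by $q_{j,m}\rem(m)$, which lies in $\spn{B+\Lambda_j}$. Each monomial $x^\gamma$ of $q_{j,m}$ satisfies $x^\gamma m\in\Omega$. By (ii), this product also lies in $\spn\Omega$. This proves the claim for $j+1$.

Finally, $f_{J+1}\in\spn B$ and $f-f_{J+1}=G\in\Mc\cap\spn\Omega$. Hence $f_{J+1}=\rem(f)$.
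\end{proof}

Performing \eqref{eq:step} in full would be too expensive. The quotients, however, depend only on what happens near the boundary of $B$.

\begin{proposition}\label{prop:quot}
All the quotients $q_{j,m}$ are computed from $f$ by a linear program of length
$\Oc\bigl(\sum_{j=0}^J r_j^2\,\Mul(\lambda_j)\bigr)$.
\end{proposition}

\begin{proof}
Let $\bar v$ denote the part of $v\in R^s$ supported outside $B$. The cells of active corners do not meet $B$, so the $q_{j,m}$ are read off $\bar f_j$. It is enough to compute $\bar f_{j+1}$ from $\bar f_j$.

Cut $\rem(m)$ along the cells of level $j$:
\[
\rem(m)=\sum_{m'}p_{m,m'}\,m',\qquad p_{m,m'}\in\spn{\Lambda_j},
\]
where $m'$ runs through the corners in $B$. If $m'\notin C_j$, then $q_{j,m}\,p_{m,m'}\,m'$ lies in $\spn B$. Therefore
\[
\bar f_{j+1}=\Bigl(\bar f_j-\sum_{m\in A_j}q_{j,m}\,m\Bigr)
+\sum_{m\in A_j}\sum_{m'\in C_j}\overline{q_{j,m}\,p_{m,m'}\,m'} .
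\]
The first term is obtained by discarding coefficients. By Lemma \ref{lem:count}, the second consists of at most $r_j^2$ products by fixed polynomials, with both factors in $\spn{\Lambda_j}$. Each product is computed and added at cost $\Oc(\Mul(\lambda_j))$.
\end{proof}

\subsection{Syzygies with a common denominator}
It remains to evaluate the sum $G$ in \eqref{eq:G} without reading all the $g_m$. For subspaces $E\subset R$ and $V\subset R^s$, let $EV$ be the span of the products. The next lemma says that, if $EV$ is small, then a few elements generate $V$ up to a single denominator.

\begin{lemma}\label{lem:den}
Let $E\subset R$ and $V\subset R^s$ be finite-dimensional subspaces, with $E\ne0$. Let $e$ be the least positive integer such that $|\kk|^e>\dim E$. There exist a nonzero $h\in E$ and $v_1,\dots,v_k\in V$ such that
\[
hV\subset Ev_1+\dots+Ev_k,\qquad k\le e\Bigl(\frac{\dim EV}{\dim E}+1\Bigr).
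\]
They can be found deterministically in polynomial time.
\end{lemma}

\begin{proof}
Suppose first that $e=1$. We maintain elements $v_1,\dots,v_l\in V$ such that $U=Ev_1+\dots+Ev_l$ has dimension $l\dim E$, together with a candidate $v\in V$. Initially $l=0$ and $v=0$. For $w\in V$, let
\[
\mu_w:E\longrightarrow EV/U,\qquad a\longmapsto aw\bmod U .
\]
We repeat the following step.

If $\mu_v$ is injective, we append $v$ to the list and restart with the candidate $0$. Otherwise we choose a nonzero $h\in\ker\mu_v$. If $hw\in U+Ev$ for every $w$ in a basis of $V$, we stop. In that case $h$ and $v_1,\dots,v_l,v$ have the required properties, because $l\dim E\le\dim EV$.

In the remaining case, some $w\in V$ satisfies $\mu_w(h)\notin\operatorname{im}\mu_v$. Let $\rho<\dim E$ be the rank of $\mu_v$. Choose $a_1,\dots,a_\rho\in E$ whose images under $\mu_v$ form a basis of $\operatorname{im}\mu_v$. The $\rho+1$ vectors
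\begin{equation}\label{eq:vectors}
(\mu_v+t\mu_w)(a_1),\ \dots,\ (\mu_v+t\mu_w)(a_\rho),\ \mu_w(h)
\end{equation}
are independent for $t=0$. Hence one of their maximal minors is a nonzero polynomial in $t$, of degree at most $\rho$. Since $|\kk|\ge\rho+2$, this minor is nonzero at some $t\in\kk\setminus\{0\}$. For this $t$ we have $\mu_{v+tw}(h)=t\mu_w(h)$, so all the vectors \eqref{eq:vectors} lie in the image of $\mu_{v+tw}$. We replace $v$ by $v+tw$, which increases the rank.

The rank increases at most $\dim E$ times between two extensions of the list, and $l\le\dim EV/\dim E$. So the procedure stops after polynomially many steps of linear algebra.

Suppose now that $e>1$. Let $\LL$ be the extension of $\kk$ of degree $e$, with basis $\theta_1,\dots,\theta_e$. It has at most $(\dim E)^2$ elements, so it can be constructed by exhaustive search. The first case, applied to $E\otimes\LL$ and $V\otimes\LL$, gives $h=\sum_a\theta_ah_a\ne0$ and at most $\dim EV/\dim E+1$ vectors $v_i=\sum_b\theta_bv_{i,b}$. Here $h_a\in E$ and $v_{i,b}\in V$. For every $w\in V$,
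\[
hw\in\Bigl(\sum_{i,b}Ev_{i,b}\Bigr)\otimes\LL .
\]
Choose $a$ with $h_a\ne0$. Taking the coordinate on $\theta_a$ gives $h_aV\subset\sum_{i,b}Ev_{i,b}$.
\end{proof}

\begin{remark}
The denominator cannot be omitted. Let $V$ be the space of forms of degree $\nu$ in $x,y$, and let $E$ be the space of polynomials of degree $\le k$, where $k$ divides $\nu$. The ideal $(x,y)^\nu$ needs $\nu+1$ generators, whatever the degrees of the multipliers. Yet $x^kV\subset\sum_iEv_i$ for the $\nu/k+1$ forms $v_i=x^{ik}y^{\nu-ik}$.
\end{remark}

\subsection{Construction of the remainder}
Let $e_j$ be the least positive integer with $|\kk|^{e_j}>\lambda_j$. Thus $e_j=1$ if $\kk$ is infinite. In all cases $e_{j+1}\le e_j\le\log(2\lambda_j)$. We regard a list of elements of $R^s$ as a column with entries in $R^s$.

\begin{proposition}\label{prop:chain}
There are lists $S_0,\dots,S_J$ of elements of $\Mc$ with the following properties.
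\begin{enumerate}
\item[(a)] The list $S_j$ contains the $g_m$ for $m\in A_j$, and has at most $3e_jr_j$ entries.
\item[(b)] For $j\ge1$, its entries lie in $\spn{B+\Lambda_{j-1}}$. The coordinates of the entries of $S_0$ lie in $\spn{\Lambda(2)}$.
\item[(c)] For $j<J$, there are a nonzero $h_j\in\spn{\Lambda_j}$ and a matrix $P_j$ with entries in $\spn{\Lambda_j}$ such that $h_jS_{j+1}=P_jS_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $S_J$ be the list of the $g_m$ with $m\in A_J$. Suppose that $S_{j+1}$ has been constructed, let $V$ be its $\kk$-span, and let $E=\spn{\Lambda_j}$. Then
\[
EV\subset\Mc\cap\spn{B+\Lambda_j+\Lambda_j},
\]
so $\dim EV\le r_j\lambda_j$ by Lemma \ref{lem:layer}. Lemma \ref{lem:den} provides $h_j$ and at most $e_j(r_j+1)$ elements of $V$. Let $S_j$ consist of these elements and of the $g_m$ with $m\in A_j$.

Property (c) is the conclusion of Lemma \ref{lem:den}. Property (a) follows from Lemma \ref{lem:count} and $r_j\ge1$. Property (b) holds because $V\subset\spn{B+\Lambda_j}$, and because $g_m\in\spn{X_j}$ for $m\in A_j$.
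\end{proof}

\begin{theorem}\label{thm:main}
Problem \ref{pb:div} has a solution of length
\begin{equation}\label{eq:cost}
\Oc\Bigl(\sum_{j=0}^Je_j^2\,r_j^2\,\Mul(\lambda_j)\Bigr)
=\Oc\Bigl(s^2\sum_{j=0}^J\frac{N^2}{4^j}\cdot\frac{e_j^2\,\Mul(\lambda_j)}{\lambda_j^2}\Bigr).
\end{equation}
It is constructed deterministically from the data of the problem in $(sN)^{\Oc(1)}$ operations.
\end{theorem}

\begin{proof}
We first compute the quotients by Proposition \ref{prop:quot}. Let $q_j$ be the row indexed like $S_j$, with the entry $q_{j,m}$ at the place of $g_m$ and zeros elsewhere. Then $G=\sum_jq_jS_j$.

Put $H_J=1$ and $H_j=h_jH_{j+1}$. These nonzero polynomials do not depend on $f$. We compute the rows
\[
u_J=q_J,\qquad u_j=u_{j+1}P_j+H_jq_j\qquad(j=J-1,\dots,0).
\]
By descending induction and Proposition \ref{prop:chain}(c),
\begin{equation}\label{eq:inv}
u_jS_j=h_j\,u_{j+1}S_{j+1}+H_j\,q_jS_j=H_j\sum_{l\ge j}q_lS_l\qquad(j<J).
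\end{equation}
In particular $u_0S_0=H_0G$, which also holds if $J=0$.

The degrees add up geometrically. Indeed $H_j\in\spn{\Lambda(2\cdot2^{-j})}$, and by the same induction the entries of $u_j$ lie in $\spn{\Lambda(3\cdot2^{-j})}$. This box has at most $3^d\lambda_j$ elements. By Proposition \ref{prop:chain}(a) and \eqref{eq:sizes}, the matrix $P_j$ has $\Oc(e_j^2r_j^2)$ entries. So $u_j$ is obtained from $u_{j+1}$ and $q_j$ at cost $\Oc(e_j^2r_j^2\,\Mul(\lambda_j))$.

The list $S_0$ has only $\Oc(e_0s)$ entries, and we store it explicitly. The product $u_0S_0$ costs $\Oc(e_0s^2\,\Mul(N))$.

It remains to divide by $H_0$. Since $G=f-\rem(f)\in\spn\Pi$, each coordinate $G_k$ lies in $\spn{\Lambda(1)}$, and $H_0G_k\in\spn{\Lambda(3)}$. Consider the ring homomorphism
\[
\psi:R\longrightarrow\kk[z],\qquad x_i\longmapsto z^{\,3^{i-1}n_1\cdots n_{i-1}} .
\]
It maps the monomials of $\Lambda(3)$ bijectively to those of degree less than $3^dN$. Write $\psi(H_0)=z^a\eta(z)$ with $\eta(0)\ne0$. Then
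\[
\psi(G_k)=\bigl(z^{-a}\psi(H_0G_k)\bigr)\cdot\eta^{-1}\bmod z^{3^dN}.
\]
This is one product by a precomputed truncated series. We thus obtain $G$, and then $\rem(f)=f-G$, at cost $\Oc(s\,\Mul(N))$. The last two costs are absorbed by the term $j=0$ of \eqref{eq:cost}.

The precomputation consists of cutting the vectors $\rem(m)$ into cells, applying Lemma \ref{lem:den} $J$ times, solving linear systems for the $P_j$, and computing the $H_j$ and $\eta^{-1}$. All the vector spaces involved have dimension $\Oc(sN)$, so the cost is polynomial.
\end{proof}

\section{Bivariate case}\label{sec:bi}
In this section $d=2$, and the sides $n_1,n_2$ are arbitrary.

\begin{theorem}\label{thm:bi}
For every division scheme in $\kk[x_1,x_2]^s$ with $B\subset\Pi$, the remainder on $\spn{\Omega\cap\Pi}$ is computed by a linear program of length $s^2\,\Osft(N)$, constructible in polynomial time. If $|\kk|>N$, the length is $\Oc(s^2\,\Mul(N)\log(2N))$.
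\end{theorem}

\begin{proof}
Round the sides up to powers of two. By \eqref{eq:sizes} we have $\lambda_j\ge N4^{-j}$, and also $\Mul(\lambda_j)/\lambda_j\le\Mul(N)/N$. So the term of index $j$ in the second sum of \eqref{eq:cost} is at most $e_0^2\,\Mul(N)$. There are $J+1\le\log(2N)$ terms. Finally $e_0\le\log(2N)$, and $e_0=\Oc(1)$ if $|\kk|$ exceeds the original value of $N$.
\end{proof}

\subsection{Normal forms and quotient algebras}

\begin{corollary}\label{cor:nf2}
Let $I\subset\kk[x_1,x_2]$ be any ideal, and fix a monomial order refining a weighted degree with positive weights. Let $N$ be the number of monomials of weighted degree $\le\nu$. After a polynomial-time precomputation from a Gr\"obner basis of $I$, the normal form of any polynomial of weighted degree $\le\nu$ is computed in $\Osft(N)$ operations.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:bi} to Example \ref{ex:gb}, and use \eqref{eq:dense}.
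\end{proof}

\begin{corollary}\label{cor:alg}
Let $I$ be a zero-dimensional ideal, and let $B,B'\subset\Lambda(1)$ be lower sets which are bases of $\kk[x_1,x_2]/I$. After precomputation, multiplication in the basis $B$ and conversion from $B'$ to $B$ both cost $\Osft(n_1n_2)$ operations.
\end{corollary}

\begin{proof}
The conversion is a remainder in Example \ref{ex:border}. A multiplication is one polynomial product, followed by a remainder in the box of sides $2n_1,2n_2$.
\end{proof}

When $B$ is a rectangle, or the set of monomials of weighted degree $\le\nu$, we can take $n_1n_2\le4|B|$. Multiplication is then quasi-linear in the dimension of the algebra. The algebra need not be reduced, nor locally a complete intersection.

\subsection{Interpolation}
A finite set $Z\subset\kk^2$ is \emph{unisolvent} for a set $B$ of monomials if the evaluation map $\spn B\to\kk^Z$ is bijective.

\begin{theorem}\label{thm:interp}
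Let $B\subset\Lambda(1)$ be a lower set, and let $Z$ be unisolvent for $B$. The interpolation map $\kk^Z\to\spn B$ is computed by a linear program of length $\Osft(n_1n_2)$, constructible in polynomial time.
\end{theorem}

\begin{proof}
We may assume that the $n_i$ are powers of two, and we argue by induction on $N$. There is nothing to do if $N=1$ or $B=\emptyset$. Otherwise choose $i$ with $n_i>1$, and write
\[
B=B'\sqcup x_i^{n_i/2}B'',
\]
where $B'$ and $B''$ are lower sets in the box obtained by halving $n_i$.

The Vandermonde matrix of $Z$ and $B$ is invertible. Its Laplace expansion along the columns of $B'$ gives a partition $Z=Z'\sqcup Z''$ for which both diagonal blocks are invertible. Such a partition is found in polynomial time by matroid intersection \cite{Ed}. The first block is the Vandermonde matrix of $Z'$ and $B'$. The second is the product of a diagonal matrix and the Vandermonde matrix of $Z''$ and $B''$. Hence $Z'$ is unisolvent for $B'$, and $Z''$ is unisolvent for $B''$.

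Precompute $\chi\in\spn B$, equal to $1$ on $Z'$ and to $0$ on $Z''$. Given values on $Z$, compute recursively their interpolants $f'\in\spn{B'}$ on $Z'$ and $f''\in\spn{B''}$ on $Z''$. The set $B$ is a basis modulo the ideal of $Z$, and the required interpolant is
\[
\rem\bigl(\chi f'+(1-\chi)f''\bigr).
\]
By Theorem \ref{thm:bi}, the length satisfies $L(N)\le2L(N/2)+\Osft(N)$. Thus $L(N)=\Osft(N)$.
\end{proof}

The only hypothesis on the nodes is that the problem is well posed, and the result has exactly the prescribed support $B$.

\subsection{Toeplitz-block-Toeplitz matrices}
As an illustration, we return to the division considered in \cite{KMS1}. Let $T=(t_{\alpha-\beta})_{\alpha,\beta\in\Lambda(1)}$ be invertible, and identify vectors with elements of $\spn{\Lambda(1)}$. In the algebra $Q=R/(x_1^{2n_1}-1,x_2^{2n_2}-1)$, put $\tilde T=\sum t_\gamma x^\gamma$, the sum being over $|\gamma_i|<n_i$. Let $\Mc_T$ be the kernel of
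\[
\varphi:R^4\longrightarrow Q,\qquad
(u,v_1,v_2,v_3)\longmapsto\tilde Tu+x_1^{n_1}v_1+x_2^{n_2}v_2+x_1^{n_1}x_2^{n_2}v_3 .
\]
This is the projection on four coordinates of the module of syzygies of nine polynomials introduced in \cite{KMS1}.

\begin{proposition}\label{prop:tbt}
The set $B=\{\sigma_1,\dots,\sigma_4\}+\Lambda(1)$ is a basis of $R^4/\Mc_T$. For $g\in\spn{\Lambda(1)}$, the solution of $Tu=g$ is the first coordinate of $\rem(x_1^{n_1}g\,\sigma_2)$. After precomputation on $T$, it is computed in $\Osft(n_1n_2)$ operations.
\end{proposition}

\begin{proof}
The monomials of $\Lambda(2)$ form a basis of $Q$, which splits into four translates of $\Lambda(1)$. Let $u\in\spn{\Lambda(1)}$ and $\alpha,\beta\in\Lambda(1)$. If $|\gamma_i|<n_i$ and $\gamma_i\equiv\alpha_i-\beta_i\pmod{2n_i}$ for $i=1,2$, then $\gamma=\alpha-\beta$. Hence the part of $\tilde Tu$ on $\Lambda(1)$ is $Tu$.

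The matrix of $\varphi$ on $\spn B$ is therefore block triangular, with diagonal blocks $T$ and three identity matrices. So $\varphi$ maps $\spn B$ bijectively onto $Q$, which is the first assertion. Since $\varphi(x_1^{n_1}g\,\sigma_2)=g$, the remainder $(u,v_1,v_2,v_3)$ also has image $g$. Its part on $\Lambda(1)$ gives $Tu=g$. The cost follows from Theorem \ref{thm:bi}, with $s=4$ and sides $2n_1,n_2$.
\end{proof}

\section{Multivariate case}\label{sec:multi}
For $d\ge3$, the sum \eqref{eq:cost} is dominated by the levels with $2^j$ close to $N^{1/d}$, and no logarithmic factor remains.

\subsection{Upper bound}

\begin{theorem}\label{thm:multi}
Let $d\ge3$ and let $\kk$ be any field. Problem \ref{pb:div} has a solution of length $\Oc(s^2N^{2-2/d})$, constructible in polynomial time.

In particular, for any ideal and any order refining a weighted degree with positive weights, the normal form on the polynomials of weighted degree $\le\nu$ costs $\Oc(N^{2-2/d})$ operations after precomputation, where $N$ is the dimension of this space.
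\end{theorem}

\begin{proof}
Round the sides up to powers of two. Since $e_j\le\log(2\lambda_j)$, we have
\[
e_j^2\,\Mul(\lambda_j)/\lambda_j^2=\Oc\bigl(\lambda_j^{-3/4}\bigr).
\]
Let $j_0=(\log N)/d$, so that $N^24^{-j}=N^{2-2/d}\,4^{\,j_0-j}$. We use the two lower bounds on $\lambda_j$ in \eqref{eq:sizes}. For $j\ge j_0$, the bound $\lambda_j\ge1$ gives
\[
N^24^{-j}\lambda_j^{-3/4}\le N^{2-2/d}\,4^{-(j-j_0)} .
\]
For $j<j_0$, the bound $\lambda_j\ge2^{d(j_0-j)}$ gives
\[
N^24^{-j}\lambda_j^{-3/4}\le N^{2-2/d}\,2^{(j_0-j)(2-3d/4)}\le N^{2-2/d}\,2^{-(j_0-j)/4}.
\]
Both geometric series converge, so \eqref{eq:cost} is $\Oc(s^2N^{2-2/d})$. The last assertion follows from \eqref{eq:dense}.
\end{proof}

\begin{remark}
The proofs of Corollary \ref{cor:alg} and Theorem \ref{thm:interp} apply unchanged in $d\ge3$ variables. They give the cost $\Oc(N^{2-2/d})$, with $N=n_1\cdots n_d$. For interpolation, the recurrence becomes $L(N)\le2L(N/2)+\Oc(N^{2-2/d})$, and $2-2/d>1$.
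\end{remark}

\subsection{Lower bound}
We now show that Theorem \ref{thm:multi} cannot be improved, even if the classes modulo $I$ may be represented in any linear coordinates. Let $R_{\le\nu}$ be the space of polynomials of total degree $\le\nu$. Put
\[
N=\dim R_{\le\nu}=\binom{\nu+d}{d},\qquad u=\binom{\nu+d-1}{d-1}=\Theta(N^{1-1/d}).
\]

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\nu\ge1$. There is a homogeneous zero-dimensional ideal $I\subset R$ with the following property. Every linear program on $R_{\le\nu}$ whose kernel is $I\cap R_{\le\nu}$ has length
\begin{enumerate}
\item[(a)] at least $\frac12\lfloor u^2/4\rfloor=\Theta(N^{2-2/d})$, if $\kk$ is infinite;
\item[(b)] at least $c\,N^{2-2/d}/\log N$, if $\kk$ is finite and $\nu$ is large enough in terms of $d$. Here $c>0$ depends only on $d$.
\end{enumerate}
This applies in particular to the normal form for any order refining the total degree.
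\end{theorem}

\begin{proof}
Let $a=\lceil u/2\rceil$ and $b=\lfloor u/2\rfloor$, so that $ab=\lfloor u^2/4\rfloor$. List the monomials of degree $\nu$ as $m_1,\dots,m_a,m'_1,\dots,m'_b$. For $Y\in\kk^{a\times b}$, let $I_Y$ be generated by the monomials of degree $\nu+1$ and by the forms
\[
m_i-\sum_{k=1}^bY_{ik}\,m'_k\qquad(1\le i\le a).
\]
The space $I_Y\cap R_{\le\nu}$ is spanned by these $a$ forms.

Let a program compute a linear map $\phi$ with this kernel. The vectors $\phi(m'_k)$ are independent, and $\phi(m_i)=\sum_kY_{ik}\,\phi(m'_k)$. So there are $b$ outputs on which the $\phi(m'_k)$ form an invertible matrix, and Cramer's rule on these outputs gives $Y$.

Pad the programs of length at most $L$ to length exactly $L$. Call \emph{pattern} the choice of the operands of all the instructions, together with the places of these $b$ outputs. There are at most $(N+L)^{2L+b}$ patterns. For a fixed pattern, the $ab$ entries of $Y$ are rational functions of the $2L$ constants of the program.

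Suppose that $\kk$ is infinite and $2L<ab$. These rational functions are then algebraically dependent. So the matrices $Y$ served by one pattern lie on a hypersurface of $\kk^{a\times b}$. Finitely many hypersurfaces do not cover $\kk^{a\times b}$, which proves (a).

Suppose that $\kk$ has $q$ elements, and that every $Y$ is served by a program of length at most $L\le N^2$. Then $q^{ab}\le q^{2L}(N+L)^{2L+b}$. Since $\log q\ge1$, this implies
\[
ab\le2L+(2L+b)\log(N+N^2).
\]
As $b\log N=o(ab)$ when $\nu\to\infty$, we obtain (b).
\end{proof}

\section{Conclusions}
After a polynomial-time precomputation, a dense bivariate polynomial can be reduced in quasi-linear time modulo any ideal, for any order refining a weighted degree with positive weights. For $d\ge3$ and an infinite field, the worst-case length of a linear program for the normal form in bounded total degree is $\Theta(N^{2-2/d})$. Both upper bounds rest on one fact: at each scale, the relations near the boundary of the staircase are generated by few of them, up to a common denominator whose degree matches that scale.

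Our bounds are in terms of a box containing the dividend and the staircase. For a staircase with long thin arms, this box is much larger than the dimension $D$ of the quotient. We do not know whether multiplication in every bivariate quotient algebra can be done in $\Osft(D)$ operations. The lower bound uses non-reduced ideals, so it leaves open the cost of interpolation and of multilevel Toeplitz systems for $d\ge3$. We have not tried to optimize the precomputation.

\end{document}
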